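# A Conditionally Tight Approximation Threshold for Fractional Separation in Robust Extensible Bin Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the worst-case cost of a fractional packing can be approximated in robust extensible bin packing with continuous budgeted uncertainty. Goldberg, Poss and Marmor gave a fully polynomial-time approximation scheme (FPTAS) for integer packings and proved strong NP-hardness for fractional ones. Suppose that one bin's worth of overtime costs between $1$ and $\kappa$ times as much as opening a bin, and that the uncertainty budget is at most a fraction $\varphi$ of the largest total load. Then any scenario that exhausts the budget gives a $(1+\kappa\varphi)$-approximation. We prove that, for all fixed rational $\kappa\ge1$ and $0<\varphi\le1$, no polynomial-time algorithm achieves a smaller constant, assuming the Almost-Exponential Time Hypothesis (Almost-ETH). Under the Small-Set Expansion Hypothesis, achieving a smaller constant is NP-hard. The same threshold holds, under either hypothesis, for the value of the continuous relaxation at a branch-and-bound node, although one scenario gives this value exactly at the root. The main step shows that, under Almost-ETH, it is hard to distinguish a nearly perfect randomness extractor from a function that confines some source to a vanishing fraction of its outputs. Finally, with $n$ bins, the overtime cost alone is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon>0$, while a factor of $n$ is easy.

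## 1. Introduction

Suppose that a planner assigns appointments (items) to work shifts (bins) before their durations are known. Each opened shift has a fixed cost, and work beyond its regular length is paid as overtime. To protect against the worst durations, the planner solves a model with a few scenarios, searches for a scenario in which the current plan is expensive, and repeats. A branch-and-bound solver spends much of its time on fractional plans, in which an appointment is split among several shifts. We ask how well the search for a bad scenario can be carried out on such plans.

In detail, item $i\in[m]=\{1,\dots,m\}$ has size $\bar a_i+a_i$, where $\bar a_i\ge0$ is its nominal size. For a budget $0<\Omega<\sum_i\hat a_i$, the deviations range over

$$\mathcal U_\Omega=\Big\{a \;\Big|\; 0\le a\le\hat a,\ \sum_{i\in[m]}a_i\le\Omega\Big\}.$$

Each of the $n$ bins has capacity $V$ and opening cost $1$, and bin $j$ charges $c_j$ per unit of overtime. Robust extensible bin packing (REBP) asks for a packing of least worst-case cost.

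The nominal problem goes back to Dell'Olmo et al. (1998), and Bougeret et al. (2022) study the robust problem with hard capacities. Denton et al. (2010) introduced a related robust model for operating rooms. Goldberg et al. (2025) solve REBP by the row-and-column generation method of Zeng and Zhao (2013). They show that separation for an integer packing is a convex knapsack problem with an FPTAS. For a fractional packing they prove strong NP-hardness, and so they separate only integer packings. Their theorem leaves two possibilities open. Fractional separation might have a polynomial-time approximation scheme, which would suffice for an algorithm that stops at a given tolerance. The continuous relaxation might also be solvable without separating arbitrary points.

Our main contribution, Theorem 3, settles both questions under either of two complexity hypotheses. Suppose that $1\le c_jV\le\kappa$ for all $j$, and that $\Omega\le\varphi(\Omega+\sum_i\bar a_i)$. One arbitrary scenario that exhausts the budget approximates the worst-case cost of a fractional packing within $1+\kappa\varphi$. It does the same for the value of the relaxation at every branch-and-bound node. We prove that **no smaller constant is achievable in polynomial time for either task**, assuming Almost-ETH, even with identical bins. Under the Small-Set Expansion Hypothesis (SSEH), a smaller constant is NP-hard to achieve. The root node is an exception, since there one scenario gives the exact value.

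Two further results need neither hypothesis. The worst-case overtime of a fractional packing is NP-hard to approximate within $n^{1-\epsilon}$ (Theorem 1), and computing the node relaxation exactly is strongly NP-hard (Proposition 2).

The main proof views a fractional packing as a random map from items to bins. When the total load equals the total capacity, overtime measures the distance of the load distribution from uniform. A packing with little overtime in every scenario is therefore a randomness extractor in the sense of Nisan and Zuckerman (1996). Theorem 2 shows that, under Almost-ETH, it is hard to distinguish extractor error $o(1)$ from error $1-o(1)$ for a function given by its table.

The closest results of which we are aware concern dispersers, bicliques and dense subgraphs. Chen (2015) proves Lasserre integrality gaps for certifying dispersers. Manurangsi (2017) proves hardness for bicliques under SSEH, and Manurangsi (2026) proves almost-polynomial hardness for densest $k$-subgraph under Almost-ETH. These statements control the size of a neighborhood or the number of edges inside a set. We need to control every set of bins that receives even a small share of the load. Our reduction uses the birthday repetition method of Aaronson et al. (2014), which Braverman et al. (2017) and Manurangsi (2026) applied to dense subgraphs. The additional control comes from a prediction argument (Lemma 1), which borrows from Kleitman and Winston (1982) the idea of describing an independent set by a short fingerprint.

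Section 2 defines the problems and proves the upper bound. Section 3 contains the NP-hardness results. Section 4 develops the main reduction, and Section 5 derives the threshold. The reduction from small-set expansion is deferred to the appendix.

## 2. Formulation and a One-Scenario Bound

A *fractional packing* is a pair $(y,z)\in[0,1]^n\times[0,1]^{m\times n}$ with $\sum_jz_{ij}=1$ and $z_{ij}\le y_j$ for all $i,j$. In scenario $a$, bin $j$ has load $L_j(z,a)=\sum_iz_{ij}(\bar a_i+a_i)$, and the packing costs

$$F(y,z;a)=\sum_{j\in[n]}y_j+\sum_{j\in[n]}c_j\big(L_j(z,a)-Vy_j\big)_+ .$$

The separation problem of Goldberg et al. (2025) is to compute

$$F^*(y,z)=\max_{a\in\mathcal U_\Omega}F(y,z;a), \tag{SEP}$$

or equivalently the worst-case overtime cost $\eta^*(y,z)=F^*(y,z)-\sum_jy_j$.

A *node* $\mathcal N$ is a nonempty set of fractional packings obtained by fixing some variables to $0$ or $1$. At the *root*, nothing is fixed. The continuous relaxation of their assignment formulation at node $\mathcal N$ has value

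$$\mathrm{LP}(\mathcal N)=\min_{(y,z)\in\mathcal N}F^*(y,z). \tag{NODE}$$

A *$\rho$-approximation* of a value $v$ is a number in $[v/\rho,v]$. Lower bounds for this task also apply to algorithms that return a near-worst scenario, and to algorithms that return an upper bound in $[v,\rho v]$.

For rational $\kappa\ge1$ and $0<\varphi\le1$, a *$(\kappa,\varphi)$-instance* is one with

$$1\le c_jV\le\kappa\quad(j\in[n]),\qquad \Omega\le\varphi\Big(\Omega+\sum_{i\in[m]}\bar a_i\Big).$$

A scenario is *full* if $\sum_ia_i=\Omega$. Since $F$ is nondecreasing in $a$ and $\Omega<\sum_i\hat a_i$, the maximum in (SEP) is attained at a full scenario.

**Proposition 1.** *Let $a^0$ be any full scenario of a $(\kappa,\varphi)$-instance.*

*(i) For every fractional packing, $F(y,z;a^0)$ is a $(1+\kappa\varphi)$-approximation of $F^*(y,z)$.*

*(ii) For every node, the value of the linear program $\min_{(y,z)\in\mathcal N}F(y,z;a^0)$ is a $(1+\kappa\varphi)$-approximation of $\mathrm{LP}(\mathcal N)$. At the root the two values are equal.*

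*Proof.* Deviations add at most $\Omega$ units of load, each costing at most $\kappa/V$. Hence

$$F^*(y,z)\le F(y,z;0)+\kappa\Omega/V\le F(y,z;a^0)+\kappa\Omega/V .$$

Since $c_j\ge1/V$, bin $j$ contributes at least $L_j(z,a^0)/V$ to $F(y,z;a^0)$. Thus $F(y,z;a^0)\ge(\Omega+\sum_i\bar a_i)/V\ge\Omega/(\varphi V)$. This proves (i), and minimizing over $\mathcal N$ gives the first claim of (ii).

At the root, take any $(y,z)$ and set

$$z'_{ij}=\frac{L_j(z,a^0)}{\Omega+\sum_{i'}\bar a_{i'}}\qquad\text{for all } i,j.$$

Each row of $z'$ is a convex combination of the rows of $z$, so $(y,z')$ is a fractional packing. Every scenario $a$ has $L_j(z',a)\le L_j(z,a^0)$ for all $j$. Therefore $F^*(y,z')\le F(y,z;a^0)$. ∎

### 2.1. Complexity Hypotheses

*Almost-ETH* asserts that, for every $\xi>0$, 3SAT with $\nu$ variables has no deterministic $O(2^{\nu^{1-\xi}})$-time algorithm. The same statement then holds with $\nu$ counting clauses (Manurangsi, 2026, Hypothesis 3 and Lemma 4). As explained there, this hypothesis is unaffected by the recent refutation of the Exponential Time Hypothesis.

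We also use the PCP theorem of Dinur (2007). It provides a constant $\gamma\in(0,1)$ and a polynomial-time map from 3CNF formulas with $\nu$ clauses to 3CNF formulas with $k\le\nu(\log\nu)^{O(1)}$ clauses. Satisfiable formulas remain satisfiable. For unsatisfiable ones, no assignment satisfies more than $(1-\gamma)k$ of the new clauses.

Repeat literals so that each new clause has exactly three. Form a graph $G$ on the $N=3k$ literal occurrences, joining two of them if they share a clause or are complementary. Its independence number $\alpha(G)$ is the largest number of simultaneously satisfiable clauses. Thus, under Almost-ETH, for no $\sigma>0$ can one distinguish

$$\alpha(G)=k\qquad\text{from}\qquad\alpha(G)\le(1-\gamma)k \tag{1}$$

in time $2^{O(N^{1-\sigma}\log N)}$.

*SSEH* (Raghavendra and Steurer, 2010) concerns a regular weighted graph on $[N]$, given by a symmetric stochastic matrix $A$. It asserts that for every $\zeta>0$ there is a $\delta\in(0,1/2]$ such that, with $k=\delta N$, the following cases are NP-hard to distinguish:

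- some set $S$ of $k$ vertices has $\mathbf 1_S^\top A\mathbf 1_S\ge(1-\zeta)k$;
- every set $S$ of $k$ vertices has $\mathbf 1_S^\top A\mathbf 1_S\le\zeta k$.

## 3. Complexity of the Overtime and of the Node Relaxation

We begin with the overtime cost $\eta^*$. The worst scenario for a single bin $j$ is found greedily, by spending the budget in nonincreasing order of $z_{ij}$. The best of these $n$ scenarios is an $n$-approximation. The next theorem shows that the exponent cannot be lowered.

**Theorem 1.** *For every $\epsilon>0$, it is NP-hard to approximate $\eta^*(y,z)$ within $n^{1-\epsilon}$ for a given fractional packing, even with equal costs $c_j$.*

*Proof.* It is NP-hard to approximate the independence number of a graph $G=([n],E)$ within $n^{1-\epsilon}$ (Zuckerman, 2007). We may assume $n\ge8$ and $|E|\ge2$.

Create a bin for each vertex. For each edge $e=\{j,j'\}$, create two items $(e,j)$ and $(e,j')$ with nominal size $0$ and maximum deviation $1$. Item $(e,j)$ places a share $2/n$ in bin $j$, nothing in bin $j'$, and $1/n$ in every other bin. Set

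$$\Omega=|E|,\qquad V=\frac{2\Omega}{n},\qquad c_j=n,\qquad y_j=\frac{\Omega+\deg(j)-1}{2\Omega}.$$

Since $2/n\le1/4\le y_j\le1$, this is a fractional packing. Direct calculation gives

$$c_j\big(L_j(z,a)-Vy_j\big)=1-\Big(\Omega-\sum_ia_i\Big)-\sum_{e=\{j,j'\}\in E}\big(1-a_{(e,j)}+a_{(e,j')}\big).$$

All subtracted terms are nonnegative, so each bin pays at most $1$ for overtime. If bin $j$ pays a positive amount, then $a_{(e,j)}>a_{(e,j')}$ on every incident edge. The paying bins therefore form an independent set, and $\eta^*\le\alpha(G)$.

Conversely, let $S$ be independent. Select one endpoint of each edge, taking the endpoint in $S$ if there is one, and give the corresponding item deviation $1$. Every bin of $S$ then pays $1$. Hence $\eta^*=\alpha(G)$. ∎

By Proposition 1, hardness of separation does not by itself imply hardness of the relaxation. For the latter, one scenario must be expensive for every packing at the node. The clique construction of Goldberg et al. (2025, Theorem 1) can be adapted to have this property.

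**Proposition 2.** *Computing $\mathrm{LP}(\mathcal N)$ is strongly NP-hard, even with equal costs $c_j$.*

*Proof.* Consider the problem of finding a $K$-clique in $G=([n],E)$. We may assume $K\ge3$ and, after adding isolated edges, $|E|>\binom K2$. Use the vertices as bins and the edges as items, with $\bar a=0$, $\hat a=1$, $\Omega=\binom K2$, $V=1/2$ and $c_j=2$. Fix $y=\mathbf 1$, and fix $z_{ej}=0$ whenever $j\notin e$.

If a $K$-clique exists, deviating its edges puts load $\Omega$ in its $K$ bins, whatever $z$ is. Thus $\mathrm{LP}(\mathcal N)\ge n+2\Omega-K$.

Otherwise, split every edge equally between its endpoints. By convexity, some worst scenario is a binary vector with $\Omega$ ones. Its edges touch at least $K+1$ bins, each of which has load at least $V$. Thus $\mathrm{LP}(\mathcal N)\le n+2\Omega-K-1$. ∎

Neither result gives a constant gap in the total cost for fixed $\kappa$. Such a gap requires the overtime in the two cases to differ by a constant fraction of the total capacity.

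## 4. Concentrated and Uniform Channels

We now isolate the problem behind the threshold. A *channel* consists of finite sets $X$ of inputs and $W$ of outputs, bounds $u_x\ge0$ with $\sum_{x\in X}u_x>1$, and a probability distribution $P_x$ on $W$ for each $x\in X$. All data are rational and listed explicitly. A *source* is a probability vector $p$ on $X$ with $p\le u$. It induces the output distribution $P_p=\sum_xp_xP_x$. In Section 5, inputs become items, outputs become bins, and sources become full scenarios.

A channel is called

- *$(M,\epsilon)$-concentrated* if there are a source $p$ and a set $T\subseteq W$ with $|T|\le M$ such that the inputs with $P_x(T)=1$ have $p$-mass at least $1-\epsilon$;
- *$(M,\epsilon)$-spread* if $P_p(T)\le\epsilon$ for every source $p$ and every $T\subseteq W$ with $|T|\le M/\epsilon^3$;
- *$\epsilon$-uniform* if $\sum_{w\in W}(P_p(w)-1/|W|)_+\le\epsilon$ for every source $p$.

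The last sum is the total variation distance of $P_p$ from the uniform distribution. We first show that concentrated and spread channels are hard to tell apart. Hashing then turns spread channels into uniform ones.

### 4.1. Two Counting Lemmas

Let $N,\ell\ge2$ and $D\ge1$ be integers. For $x\in[N]^D$, let $P_x$ be the distribution on $[N]^\ell$ obtained by reading $x$ at $\ell$ independent uniformly random positions. For a distribution $\pi$ on $[N]$, write $\pi^D(x)=\prod_{i=1}^D\pi(x_i)$.

The first lemma says that if samples from $x$ land in a small set with noticeable probability, then all of $x$ is well predicted by one of a few product distributions.

**Lemma 1.** *Let $T\subseteq[N]^\ell$ be nonempty, let $b>0$, and put*

$$\psi=\frac{\ln|T|+2}{\ell}+\ln(N\ell)\sqrt{\frac{2b}{\ell}}.$$

*There is a family of at most $N^\ell$ distributions on $[N]$ such that every $x\in[N]^D$ with $P_x(T)>e^{-b}$ satisfies $\pi^D(x)\ge e^{-\psi D}$ for some $\pi$ in the family.*

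*Proof.* For a sequence $q$ over $[N]$ of length less than $\ell$, let $Q_q$ be the distribution of the next entry of a uniformly random member of $T$ that begins with $q$. If there is no such member, let $Q_q$ be uniform. The family consists of the distributions

$$\pi_q(v)=\Big(1-\frac1\ell\Big)Q_q(v)+\frac1{N\ell},\qquad v\in[N].$$

There are at most $\sum_{t<\ell}N^t\le N^\ell$ of them.

Fix $x$ and draw $Y\sim P_x$. Write $Y_{<t}=(Y_1,\dots,Y_{t-1})$ and define

$$\xi_t=-\ln\pi_{Y_{<t}}(Y_t)\in[0,\ln(N\ell)].$$

If $Y\in T$, then $\prod_tQ_{Y_{<t}}(Y_t)=1/|T|$. Since $(1-1/\ell)^\ell\ge1/4$,

$$Y\in T\quad\Longrightarrow\quad\sum_{t=1}^\ell\xi_t\le\ln|T|+2. \tag{2}$$

The entries of $Y$ are independent, so

$$\mathbb E[\xi_t\mid Y_{<t}=q]=-\frac1D\sum_{i=1}^D\ln\pi_q(x_i)=-\frac1D\ln\pi_q^D(x).$$

Suppose that $\pi_q^D(x)<e^{-\psi D}$ for every $q$. Then each of these conditional expectations exceeds $\psi$. By (2), the event $Y\in T$ implies

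$$\sum_{t=1}^\ell\big(\mathbb E[\xi_t\mid Y_{<t}]-\xi_t\big)>\ell\psi-\ln|T|-2=\ln(N\ell)\sqrt{2b\ell}.$$

The summands are martingale differences of absolute value at most $\ln(N\ell)$. By Azuma's inequality, this event has probability at most $e^{-b}$. Hence $P_x(T)\le e^{-b}$. ∎

Given a graph $G$ on $[N]$, let $X$ be the set of sequences in $[N]^D$ in which no two entries are adjacent in $G$. Repeated entries are allowed. The second lemma bounds how many of these sequences one product distribution can predict. It is a weighted counterpart of the counting in Manurangsi (2026, Lemma 9 and Proposition 10).

**Lemma 2.** *Let $N=3k$, $D\le N$ and $\alpha(G)\le(1-\gamma)k$. There is a $\lambda>0$, depending only on $\gamma$, such that for every distribution $\pi$ on $[N]$ and every $\Delta\ge0$,*

$$\big|\{x\in X:\pi^D(x)\ge(ke^\Delta)^{-D}\}\big|\le2k^D\exp\big(\Delta D-\lambda D^2/N\big).$$

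*Proof.* Set $\tau=\gamma^2/192$ and $\lambda=\gamma\tau^2/192$. Let $H=\{v:\pi(v)\ge\tau/N\}$.

Suppose first that $|H|\le(1-\gamma/2)k$. Applying the Cauchy–Schwarz inequality on $H$,

$$\sum_v\sqrt{\pi(v)}\le\sqrt{|H|}+\sqrt{\tau N}\le\Big(1-\frac\gamma4+\frac\gamma8\Big)\sqrt k .$$

The number of sequences in question is therefore at most

$$(ke^\Delta)^{D/2}\sum_{x\in[N]^D}\sqrt{\pi^D(x)}=(ke^\Delta)^{D/2}\Big(\sum_v\sqrt{\pi(v)}\Big)^D\le k^De^{\Delta D/2-\gamma D/8}.$$

This suffices because $D\ge D^2/N$ and $\lambda\le\gamma/8$.

Now suppose that $|H|>(1-\gamma/2)k$. The vertices missed by a maximal matching in $G[H]$ are independent, so such a matching has at least $\gamma k/4=\gamma N/12$ edges.

Draw an infinite sequence of independent samples from $\pi$, and an independent Poisson variable $J$ of mean $D/2$. The numbers of occurrences of distinct vertices among the first $J$ samples are independent Poisson variables. Each vertex of $H$ occurs with probability at least $1-e^{-\tau D/(2N)}\ge\tau D/(4N)$. So the probability that no matching edge has both endpoints among these samples is at most

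$$\exp\Big(-\frac{\gamma N}{12}\Big(\frac{\tau D}{4N}\Big)^2\Big)=e^{-\lambda D^2/N}.$$

This event occurs whenever $J\le D$ and the first $D$ samples form a member of $X$. These two conditions are independent, and $\Pr[J\le D]\ge1/2$ by Markov's inequality. It follows that $\sum_{x\in X}\pi^D(x)\le2e^{-\lambda D^2/N}$. Multiplying by $(ke^\Delta)^D$ gives the claim. ∎

### 4.2. Reduction from Independent Set

Fix a rational $\sigma\in(0,1/4)$. Given a graph $G$ as in (1), put $\Lambda=\lceil\log_2N\rceil$ and

$$D=\lceil N^{1-\sigma}\rceil,\qquad \ell=\lceil N^{1-2\sigma}/\Lambda^2\rceil,\qquad b=\lceil N^{1-4\sigma}/\Lambda^6\rceil,$$

$$K=k^D,\qquad M=k^\ell,\qquad\epsilon=2^{-b}.$$

Take $X$ and $P_x$ as in Section 4.1, with $W=[N]^\ell$ and $u_x=1/K$. These data can be listed in time $2^{O(D\log N)}$.

If $\alpha(G)=k$, then $|X|>K$. Indeed, $X$ contains all sequences over a maximum independent set, as well as every constant sequence. So if $|X|\le K$, problem (1) is already decided. We assume from now on that $|X|>K$, in which case the data form a channel.

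**Proposition 3.** *For all sufficiently large $N$, this channel is $(M,\epsilon)$-concentrated if $\alpha(G)=k$, and $(M,\epsilon)$-spread if $\alpha(G)\le(1-\gamma)k$.*

*Proof.* If $S$ is an independent set of size $k$, then the uniform distribution on $S^D$ is a source. Each of its $K$ inputs has all its outputs in $S^\ell$, a set of size $M$.

Now let $\alpha(G)\le(1-\gamma)k$, and consider a nonempty $T\subseteq W$ with $|T|\le M/\epsilon^3=k^\ell2^{3b}$. In Lemma 1 we have $\psi\le\ln k+\Delta$, where

$$\Delta=\frac{3b+2}{\ell}+\ln(N\ell)\sqrt{\frac{2b}\ell}=O\big(N^{-\sigma}/\Lambda\big).$$

Applying Lemma 2 to each distribution supplied by Lemma 1 gives

$$\big|\{x\in X:P_x(T)>e^{-b}\}\big|\le2K\exp\big(\ell\ln N+\Delta D-\lambda D^2/N\big). \tag{3}$$

Each of $\ell\ln N$, $\Delta D$ and $b$ is $O(N^{1-2\sigma}/\Lambda)$, whereas $D^2/N\ge N^{1-2\sigma}$. Hence the right-hand side of (3) is at most $e^{-b}K$ once $N$ exceeds a constant depending only on $\sigma$ and $\gamma$.

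Every source $p$ thus gives mass at most $e^{-b}$ to the inputs counted in (3). The other inputs contribute at most $e^{-b}$ to $P_p(T)$. Therefore $P_p(T)\le2e^{-b}\le\epsilon$, since $b\ge3$ for large $N$. ∎

### 4.3. Hashing the Outputs

The next step is the leftover hash lemma of Impagliazzo et al. (1989). Goldreich et al. (1999) used it in the same way, to convert an entropy gap into a gap in distance from uniform. We prove the form that we need.

**Lemma 3.** *Given a channel $P$, an integer $M\ge1$ and a rational $\epsilon\in(0,1)$, one can construct a channel $R$ with the same inputs and bounds, and with some number $n$ of outputs, such that:*

*(i) if $P$ is $(M,\epsilon)$-concentrated, then $R$ is $(\epsilon n,\epsilon)$-concentrated;*

*(ii) if $P$ is $(M,\epsilon)$-spread, then $R$ is $2\epsilon$-uniform.*

*The running time is polynomial in the input size, $M$ and $1/\epsilon$.*

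*Proof.* Choose $B=2^s$ with $M/\epsilon\le B<2M/\epsilon$, and let $r=\max\{s,\lceil\log_2|W|\rceil\}$. Identify $W$ with a subset of the field $\mathbb F$ of order $2^r$, whose elements we write in a fixed basis over $\mathbb F_2$. For $g\in\mathbb F$, let $h_g(w)$ be the first $s$ bits of $gw$. If $w\ne w'$ and $g$ is uniform, then $g(w-w')$ is uniform, so $\Pr[h_g(w)=h_g(w')]=1/B$.

Let $R_x$ be the distribution of $(g,h_g(w))$, where $g$ is uniform and $w\sim P_x$ is independent of $g$. There are $n=2^rB$ outputs.

For (i), replace the witnessing set $T$ by $\{(g,h_g(w)):g\in\mathbb F,\ w\in T\}$. It has at most $2^rM\le\epsilon n$ elements.

For (ii), fix a source $p$. The set $T=\{w:P_p(w)>\epsilon^3/M\}$ has at most $M/\epsilon^3$ elements, so $P_p(T)\le\epsilon$. Let $\mu$ be the restriction of $P_p$ to $W\setminus T$, let $\omega\le1$ be its total mass, and let $\mu_g$ be its image under $h_g$. The collision probability gives

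$$\mathbb E_g\sum_{t\in\{0,1\}^s}\Big(\mu_g(t)-\frac\omega B\Big)^2=\Big(1-\frac1B\Big)\sum_w\mu(w)^2\le\frac{\epsilon^3}M .$$

By the Cauchy–Schwarz inequality,

$$\mathbb E_g\sum_t\Big|\mu_g(t)-\frac\omega B\Big|\le\sqrt{B\epsilon^3/M}\le\sqrt2\,\epsilon .$$

For each $g$ the differences sum to zero, so their positive parts make up half of this quantity. Restoring the mass on $T$ and using $\omega\le1$,

$$\sum_{g,t}\Big(R_p(g,t)-\frac1n\Big)_+\le\epsilon+\mathbb E_g\sum_t\Big(\mu_g(t)-\frac\omega B\Big)_+\le2\epsilon .$$

This proves (ii). ∎

Combining the two steps gives a statement about extractors that does not involve bin packing.

**Theorem 2.** *Assume Almost-ETH and fix $\beta\in(0,1)$. Consider a function $\mathrm{Ext}:X\times Z\to[n]$, given by its table, and a positive integer $K<|X|$. Put $t=|X||Z|+n$ and $\epsilon_t=2^{-(\log_2t)^{1-\beta}}$. No polynomial-time algorithm distinguishes the following cases:*

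*(a) some set $X'\subseteq X$ of size $K$ has $|\mathrm{Ext}(X'\times Z)|\le\epsilon_tn$;*

*(b) for every random input whose point probabilities are at most $1/K$, and an independent uniform seed from $Z$, the output is within total variation distance $\epsilon_t$ of uniform.*

*Proof.* Choose a rational $\sigma\in(0,1/4)$ with $(1-\sigma)(1-\beta)<1-4\sigma$. Apply Lemma 3 to the channel of Proposition 3. The result is computed by a function $\mathrm{Ext}$ whose seed consists of the $\ell$ sampled positions and the field element $g$.

If $\alpha(G)=k$, the $K$ inputs in $S^D$ have at most $\epsilon n$ outputs in total. If $\alpha(G)\le(1-\gamma)k$, the channel is $2\epsilon$-uniform. Since $\log_2t=O(N^{1-\sigma}\log N)$, the choice of $\sigma$ gives $2\epsilon\le\epsilon_t$ for large $N$. A polynomial-time distinguisher would therefore solve (1) in time $2^{O(N^{1-\sigma}\log N)}$. ∎

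## 5. The Approximation Threshold

We can now prove that the ratio in Proposition 1 is best possible under either hypothesis.

**Theorem 3.** *Fix rational $\kappa\ge1$ and $0<\varphi\le1$, and a constant $1\le\rho<1+\kappa\varphi$. Assuming Almost-ETH, neither (SEP) nor (NODE) has a polynomial-time $\rho$-approximation on $(\kappa,\varphi)$-instances. Assuming SSEH, both approximation tasks are NP-hard. These statements hold even if $c_j=\kappa/V$ for all $j$ and the node only fixes assignment variables to zero.*

*Proof.* Given a channel $R$ with inputs $X$, bounds $u$ and outputs $[n]$, create $n$ bins with $V=1$ and $c_j=\kappa$, and set $\Omega=\varphi n$. There are two kinds of items:

- for each bin $j$, an *anchor* with nominal size $1-\varphi$ and no deviation, allowed only in bin $j$;
- for each $x\in X$, an item with nominal size $0$ and maximum deviation $\Omega u_x$, allowed only in the bins $j$ with $R_x(j)>0$.

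We have $\sum_i\hat a_i>\Omega$ and $\Omega+\sum_i\bar a_i=n$, so this is a $(\kappa,\varphi)$-instance.

Let $\mathcal N$ be the node that fixes all disallowed assignments to zero. The anchors force $y=\mathbf 1$ throughout $\mathcal N$. Let $z^R$ place each anchor in its bin and set $z^R_{xj}=R_x(j)$. Then $(\mathbf 1,z^R)\in\mathcal N$, so

$$\mathrm{LP}(\mathcal N)\le F^*(\mathbf 1,z^R). \tag{4}$$

The full scenarios are exactly the vectors $\Omega p$ with $p$ a source, extended by zero on the anchors. For every $(\mathbf 1,z)\in\mathcal N$, bin $j$ then has load $1-\varphi+\varphi n\sum_xp_xz_{xj}$. Hence

$$F(\mathbf 1,z;\Omega p)=n\bigg(1+\kappa\varphi\sum_{j\in[n]}\Big(\sum_{x\in X}p_xz_{xj}-\frac1n\Big)_+\bigg). \tag{5}$$

If $R$ is $2\epsilon$-uniform, then (5) shows that both sides of (4) are at most $n(1+2\kappa\varphi\epsilon)$.

Suppose instead that $R$ is $(\epsilon n,\epsilon)$-concentrated, with witnesses $p$ and $T$. Items of total $p$-mass at least $1-\epsilon$ are allowed only in bins of $T$. So for every packing in $\mathcal N$, the terms $j\in T$ of the sum in (5) add up to at least $1-\epsilon-|T|/n\ge1-2\epsilon$. Both sides of (4) are then at least $n(1+\kappa\varphi(1-2\epsilon))$.

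For all sufficiently small $\epsilon$,

$$\frac{1+\kappa\varphi(1-2\epsilon)}{1+2\kappa\varphi\epsilon}>\rho ,$$

so a $\rho$-approximation of either side of (4) distinguishes the two kinds of channel.

By Proposition 3 and Lemma 3, a polynomial-time $\rho$-approximation would thus solve (1) in time $2^{O(N^{1-\sigma}\log N)}$, contradicting Almost-ETH. Under SSEH, use Proposition 4 of the appendix with a small constant $\epsilon$ in place of Proposition 3. The whole reduction then takes polynomial time. ∎

**Remark 1.** Goldberg et al. (2025, Section 2.1) strengthen their formulation by ordering the variables $y_j$ and by adding overtime bounds that are active when a bin is closed. All these inequalities hold trivially when $y=\mathbf 1$. Theorem 3 therefore also applies to the strengthened formulation.

**Remark 2.** Theorem 3 needs less than Almost-ETH. Taking $\sigma=0.245$, a polynomial-time $\rho$-approximation would decide 3SAT with $\nu$ clauses in time $O(2^{\nu^{0.76}})$.

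## 6. Conclusion

The worst-case cost of an integer packing has an FPTAS. For fractional packings of $(\kappa,\varphi)$-instances, we have shown that the best constant ratio achievable in polynomial time is $1+\kappa\varphi$, assuming Almost-ETH, or SSEH together with $\mathrm P\ne\mathrm{NP}$. An arbitrary full scenario attains this ratio. The same holds for the value of the continuous relaxation at a branch-and-bound node. Under these assumptions, no polynomial-time separation routine or reformulation can approximate that value with a better constant guarantee than a single scenario gives.

These results concern fractional packings and relaxation values, and they do not bound the approximability of the integer problem. The hard instances also use items whose deviations are not bounded in terms of their nominal sizes. The threshold under a restriction such as $\hat a_i\le0.4\,\bar a_i$, which the bin packing benchmarks of Goldberg et al. (2025) satisfy, is not determined here. Nor do we prove Theorem 3 from $\mathrm P\ne\mathrm{NP}$ alone.

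## Appendix A. Reduction from Small-Set Expansion

We use the standard device of sampling several neighbors of one vertex.

**Proposition 4.** *Assume SSEH and fix a rational $\epsilon\in(0,1/2)$. Given a channel and an integer $M\le|W|$, it is NP-hard to distinguish whether the channel is $(M,\epsilon)$-concentrated or $(M,\epsilon)$-spread.*

*Proof.* Set

$$d=\lceil2/\epsilon\rceil,\qquad\tau=\frac{\epsilon^4}{2d},\qquad C=\frac2{\tau\epsilon^3},\qquad\zeta=\frac{\epsilon}{4dC^2}.$$

Take a small-set expansion instance $A$ for this $\zeta$, where we may assume $k=\delta N\ge2$. Let $W=[N]$ and $M=k$. The inputs are the tuples $x=(v,w_1,\dots,w_d)\in[N]^{d+1}$, with bounds

$$u_x=\frac1k\prod_{t=1}^dA_{vw_t}.$$

These sum to $N/k\ge2$. On input $x$, the channel outputs $w_t$ for a uniformly random $t\in[d]$. The construction takes polynomial time.

Suppose that $|S|=k$ and $\mathbf 1_S^\top A\mathbf 1_S\ge(1-\zeta)k$. Setting $p_x=u_x$ for $v\in S$, and $p_x=0$ otherwise, defines a source. Under this source, the probability that some $w_t$ lies outside $S$ is at most $d\zeta\le\epsilon$. The channel is therefore $(M,\epsilon)$-concentrated.

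Now suppose that $\mathbf 1_S^\top A\mathbf 1_S\le\zeta k$ whenever $|S|=k$. We first claim that

$$\mathbf 1_U^\top A\mathbf 1_U\le2C^2\zeta k\qquad\text{whenever }|U|\le Ck. \tag{6}$$

For $|U|\le k$, this follows by enlarging $U$ to size $k$. For larger $U$, a uniformly random $k$-subset of $U$ contains any given one or two of its vertices with probability at least $k(k-1)/|U|^2\ge1/(2C^2)$. Taking expectations gives (6).

Let $|T|\le k/\epsilon^3$ and put $f=A\mathbf 1_T$, so that $0\le f_v\le1$ and $\sum_vf_v=|T|$. The set $U=T\cup\{v:f_v>\tau\}$ has at most $|T|+|T|/\tau\le Ck$ elements. By (6),

$$\sum_vf_v^2\le\tau|T|+\mathbf 1_U^\top A\mathbf 1_U\le\frac{\epsilon k}{2d}+\frac{\epsilon k}{2d}=\frac{\epsilon k}d .$$

Let $r_x$ be the number of indices $t$ with $w_t\in T$. Every nonnegative integer $r$ satisfies $r\le1+\binom r2$. Hence, for every source $p$,

$$P_p(T)=\sum_xp_x\frac{r_x}d\le\frac1d+\frac1d\sum_xu_x\binom{r_x}2=\frac1d+\frac{d-1}{2k}\sum_vf_v^2\le\epsilon .$$

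Thus the channel is $(M,\epsilon)$-spread. ∎
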